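\documentclass[11pt,reqno]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\one}{\mathbf 1}
\newcommand{\CP}{C_{\mathrm{PI}}}
\newcommand{\CL}{C_{\mathrm{LS}}}
\newcommand{\tV}{\widetilde V}
\newcommand{\hR}{\widehat R}
\newcommand{\step}[1]{\par\medskip\noindent{\bf(#1.)}\ }
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\RSM}{RowSoftMax}

\begin{document}
\title[Sharp Head Dependence in Stochastic Training of Attention]{Sharp Head Dependence in the Stochastic Training of Attention, and Bounds for Trained Values and LoRA}
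\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Sun, Kumar, Frangi, Mukherjee and Sun showed that the Langevin SDE trains the query and key matrices of an $H$-head attention layer on arbitrary data. Their bound on the Poincar\'e constant has exponent $(HB+B_y)^2/s$, where $B$ bounds the output of one head, $B_y$ bounds the targets and $s$ is the temperature. We lower the exponent to $O(B(HB+B_y)/s)$, prove it for the log-Sobolev constant, and show that this order is optimal. When the heads are averaged, the constant becomes independent of $H$, and the guaranteed training time falls from exponential to linear in $H$. We also obtain a Poincar\'e constant independent of $H$ when every head trains its own unconstrained value matrix, under any positive weight decay. For LoRA on a shallow net with weight decay, we replace the width in the exponent by the rank and the loss of a smoothed pretrained net. The common tool is a variance inequality for product measures reweighted by a convex function of a sum.
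\end{abstract}
\maketitle

\section{Introduction}

An attention layer adds up the outputs of many heads, and a shallow net adds up the outputs of many neurons. Their regression losses are non-convex in the weights. A standard model for training them with noisy gradients is the stochastic differential equation (SDE)
\begin{equation}\label{eq:sde}
 dT_t=-\nabla\tV(T_t)\,dt+\sqrt s\,d\mathbf B_t ,
\end{equation}
where $\tV$ is the regularized loss and $\mathbf B_t$ is a Brownian motion. Its rate of convergence is set by the Poincar\'e constant $\CP(\mu_s)$ of the Gibbs measure $\mu_s\propto e^{-2\tV/s}$.

Sun et al.\ \cite{SKFMS} bounded this constant for arbitrary data. For $H$ heads with a frozen value matrix and a log-amplified penalty of strength $\lambda$, their main theorem gives
\begin{equation}\label{eq:old}
 \CP(\mu_s)\le\exp\Big(\frac{(HB+B_y)^2}{s}\Big)\Big(1+\frac{Hs}{\lambda\log2}\Big).
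\end{equation}
The exponent is the oscillation of the entire data term. Averaging the heads does not remove its dependence on $H$: the excess loss at equilibrium grows with the number of weights, so $s$ must scale as $1/H$, and \eqref{eq:old} is then $e^{\Omega(H)}$. Moreover, the data term is unbounded once the value matrices are trained, and that case is among the questions left open in \cite{SKFMS}.

\begin{center}
\textbf{Q1: }\emph{How does the cost of stochastic training depend on the number of heads,\\ with frozen and with trained value matrices?}
\end{center}

For Low-Rank Adaptation (LoRA) of a shallow net, the exponent in \cite{SKFMS} is proportional to the width, however small the rank of the update.

\begin{center}
\textbf{Q2: }\emph{Can the rank of a LoRA update take the place of the width?}
\end{center}

\subsection{Summary of Results}

All our bounds hold for arbitrary data. Ordinary weight decay is allowed throughout.

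\begin{theorem}[\textbf{Informal Statement for Attention}]
With frozen values, $\mu_s$ satisfies a log-Sobolev inequality whose constant has exponent $O(B(HB+B_y)/s)$. Up to a universal constant this divides the exponent in \eqref{eq:old} by at least $H$, and no smaller order is possible.

For averaged heads at temperature $s=\tau/H$, the Poincar\'e constant is bounded independently of $H\ge1$, whether or not the value matrices are trained. The SDE comes within $\epsilon$ of the global minimum in time $O(H)$ with frozen values and $O(H^2)$ with trained values, all other parameters being fixed.
\end{theorem}

The precise versions are Theorems \ref{thm:frozen}, \ref{thm:lower}, \ref{thm:values} and \ref{thm:sde}.

\begin{theorem}[\textbf{Informal Statement for LoRA}]
For rank-$r$ LoRA with weight decay, a bounded monotone activation and outer weights of bounded Euclidean norm, the Poincar\'e constant has exponent $O((\Lambda^2+r)/s)$. Here $\Lambda^2$ is the worst squared error of the pretrained net with a Gaussian-smoothed activation. The width enters only through $\Lambda$.
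\end{theorem}

The precise version is Theorem \ref{thm:lora}.

\subsection{Literature Review}

The route from isoperimetry to global convergence taken in \cite{SKFMS} follows \cite{SSJ} and earlier work on depth-2 nets such as \cite{KJM}. With infinitely many heads, \cite{HL} proves exponential convergence under an assumed log-Sobolev inequality, and \cite{PPP} shows that the limit of the gradient flow, if it exists, is a global minimizer. For wide feedforward nets, \cite{TGHSS} obtains a temperature-independent rate under a separability condition on the inputs.

\subsubsection{Review of Inequalities Uniform in the Number of Particles}

The closest earlier results concern mean-field Langevin dynamics with a convex energy. Chewi, Nitanda and Zhang \cite{CNZ} prove a log-Sobolev inequality uniform in the number of particles. They need Lipschitz features and a strongly convex penalty, and their exponent contains a term of order $\tau^{-2}$. Wang \cite{Wang} needs bounded second derivatives and a number of particles exceeding a power of the one-particle constant, which is exponential in $1/\tau$. See \cite{Mon} for more recent criteria in terms of the free energy. The hypotheses of \cite{CNZ,Wang} fail for attention. A head is not Lipschitz in $(W_Q,W_K)$, and with a trained value matrix it is not bounded either. In LoRA, all neurons share one trainable factor.

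Several of our ingredients are known. Recentering at the mean-field product measure (Lemma \ref{lem:center}) appears in \cite{Nit,CNZ} and, for Ising models, in \cite{KLR}. The defective entropy inequality \eqref{eq:defect} is a form of those in \cite{CRW,NLTSS}; by itself it gives convergence down to an error of order $1/H$. Tightening it with a Poincar\'e inequality is the strategy of \cite{Wang}. Combining a Lyapunov function with a local Poincar\'e inequality follows \cite{BBCG}.

Our main new ingredient is Lemma \ref{lem:main}. It holds for every number of summands, and it does not require them to be small, bounded, smooth or of comparable size.

\subsubsection{Organization}

Section \ref{sec:setup} defines the models and Section \ref{sec:main} states the results. Section \ref{sec:frozen} proves the variance inequality and treats frozen values. Section \ref{sec:values} treats trained values. Appendices \ref{app:sde}, \ref{app:lower} and \ref{app:lora} contain the proofs for SDE convergence, the lower bound and LoRA.

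\section{Mathematical Setup}\label{sec:setup}

We write $|\cdot|$ for the Euclidean or Frobenius norm. The letter $C$ denotes a universal constant that may change from line to line.

\begin{definition}[\textbf{Poincar\'e and Log-Sobolev Constants}]
$\CP(\mu)$ and $\CL(\mu)$ are the least constants such that
\[
 \Var_\mu f\le\CP(\mu)\int|\nabla f|^2d\mu,\qquad
 \Ent_\mu f^2\le2\CL(\mu)\int|\nabla f|^2d\mu
\]
for all bounded smooth $f$ with bounded gradient, and hence for all $f\in H^1(\mu)$. One has $\CP\le\CL$.
\end{definition}

\begin{definition}[\textbf{Attention Heads and Their Penalty}]
The data are $X_i,Y_i\in\R^{m\times d}$ for $i\le n$, with $|X_i|\le B_x$ and $|Y_i|\le B_y$. For $\theta=(W_Q,W_K)\in(\R^{d\times r})^2$ let
\[
 A_i(\theta)=\RSM_\beta\big(d^{-1/2}X_iW_QW_K^\top X_i^\top\big),\qquad
 \RSM_\beta(M)_{ab}=\frac{e^{\beta M_{ab}}}{\sum_le^{\beta M_{al}}}.
\]
Put $\tau=Hs$. Given $\lambda>0$ and a continuous profile $\phi$, the one-head measure is $\nu(d\theta)\propto e^{-\lambda\phi(|\theta|)/\tau}d\theta$, which we assume to be normalizable. The main examples are weight decay $\phi_2(a)=a^2$ and the profile $\phi_{\log}(a)=a^2\log(1+a^2)$ used in \eqref{eq:old}.
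\end{definition}

In both attention models the data term is $\hR=\frac1{2n}\sum_i|\widehat Y_i-Y_i|^2$.

\begin{definition}[\textbf{Frozen Values, as in \cite{SKFMS}}]\label{def:frozen}
Fix $W_v\in\R^{d\times d}$ with $|W_v|\le B_w$. The weights of head $j$ are $T_j=\theta_j$, and
\[
 \widehat Y_i=\sum_{j=1}^HA_i(\theta_j)X_iW_v,\qquad
 \tV=\hR+\frac\lambda{2H}\sum_{j=1}^H\phi(|\theta_j|).
\]
The numbers $B=\sqrt mB_xB_w$, $L=HB$ and $\Theta=L+B_y$ bound one head, the output and the residual, respectively.
\end{definition}

\begin{definition}[\textbf{Trained Values}]\label{def:values}
The weights of head $j$ are $T_j=(\theta_j,W_j)$ with $W_j\in\R^{d\times d}$, and
\[
 \widehat Y_i=\frac1H\sum_{j=1}^HA_i(\theta_j)X_iW_j,\qquad
 \tV=\hR+\frac\lambda{2H}\sum_{j=1}^H\big(\phi(|\theta_j|)+|W_j|^2\big).
\]
Here we set $L=\sqrt mB_x$ and $\Theta=L+B_y$. Any output scale other than $1/H$ can be absorbed into $X_i$ and $\beta$.
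\end{definition}

\begin{definition}[\textbf{LoRA on a Shallow Net}]\label{def:lora}
Fix $W_0\in\R^{p\times d}$, $\alpha\in\R$ and $a\in\R^p$ with $|a|\le B_a$. Let $\sigma$ be continuous and nondecreasing with $|\sigma|\le B_\sigma$. The data are $(x_i,y_i)\in\R^d\times\R$ with $|y_i|\le B_y$. For $U\in\R^{p\times r}$ and $V\in\R^{d\times r}$ let
\[
 \hR=\frac1{2n}\sum_i\Big(a^\top\sigma\big((W_0+\tfrac\alpha rUV^\top)x_i\big)-y_i\Big)^2,\qquad
 \tV=\hR+\frac\lambda2\big(|U|^2+|V|^2\big).
\]
With $\mathbf g\sim N(0,I_p)$, the smoothed pretrained error $\Lambda$ is defined by
\[
 \Lambda^2=\frac1n\sum_i\sup_{\rho\ge0}\big(y_i-\E\,a^\top\sigma(W_0x_i+\rho\mathbf g)\big)^2 .
\]
\end{definition}

We use the following standard facts; see \cite[Chapters 4 and 5]{BGL} and \cite[Chapters 3 and 4]{BLM}.
\begin{enumerate}
\item[(F1)] (Holley--Stroock; Bakry--\'Emery.) Reweighting a measure by $e^\psi$ multiplies $\CP$ and $\CL$ by at most $e^{\sup\psi-\inf\psi}$. A $\kappa$-strongly convex potential gives $\CL\le1/\kappa$.
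\item[(F2)] (Tensorization.) For $\pi=\bigotimes_j\pi_j$ one has $\Var_\pi f\le\sum_j\E_\pi\Var_{\pi_j}f$, and likewise for $\Ent$.
\item[(F3)] (Rothaus.) $\Ent_\mu f^2\le\Ent_\mu(f-\E_\mu f)^2+2\Var_\mu f$.
\item[(F4)] Let $\tV$ be smooth with $e^{-2\tV/s}$ integrable. Then \eqref{eq:sde} does not explode \cite[Theorem 11.8]{Gri}, and the law $\rho_t$ of $T_t$ satisfies
\[
 \chi^2(\rho_t|\mu_s)\le e^{-st/\CP(\mu_s)}\chi^2(\rho_0|\mu_s),\qquad
 \KL(\rho_t|\mu_s)\le e^{-st/\CL(\mu_s)}\KL(\rho_0|\mu_s).
\]
\end{enumerate}

\section{Main Results}\label{sec:main}

We begin with the model to which \eqref{eq:old} applies.

\begin{theorem}[\textbf{Isoperimetry for Multi-Head Attention}]\label{thm:frozen}
In Definition \ref{def:frozen}, for all $H\ge1$ and $s,\lambda>0$,
\[
 \CP(\mu_s)\le Ce^{CB\Theta/s}\,\CP(\nu),\qquad \CL(\mu_s)\le Ce^{CB\Theta/s}\,\CL(\nu).
\]
Moreover $\CL(\nu)\le\tau/(2\lambda)$ for $\phi_2$, and $\CL(\nu)\le\frac e2\big(\tau/\lambda+\sqrt{\tau/\lambda}\big)$ for $\phi_{\log}$.
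\end{theorem}

The proof is in Section \ref{sec:frozen}. The exponent in \eqref{eq:old} is $\Theta^2/s=H\Theta^2/\tau$, whereas $B\Theta/s=L\Theta/\tau\le\Theta^2/\tau$. The next theorem, proved in Appendix \ref{app:lower}, shows that the new exponent is optimal jointly in $H$, $B$, $B_y$ and $s$.

\begin{theorem}[\textbf{Matching Lower Bound}]\label{thm:lower}
There are universal $c_0,H_0>0$ with the following property. For all $H\ge H_0$, $B>0$ and $B_y\ge0$ there is an instance of Definition \ref{def:frozen} such that, for $\phi\in\{\phi_2,\phi_{\log}\}$ and $\tau\le\lambda\le c_0L\Theta$,
\[
 \CP(\mu_s)\ge\frac14\exp\Big(\frac{B\Theta}{36s}\Big).
\]
\end{theorem}

We next train all three matrices of every head.

\begin{theorem}[\textbf{Head-Independent Bound with Trained Values}]\label{thm:values}
In Definition \ref{def:values}, for all $H\ge1$ and $\tau,\lambda>0$,
\[
 \CP(\mu_s)\le\exp\Big(C\Big(1+\frac{L^2}\lambda\Big)^2\Big(d+\frac{B_y^2}\tau\Big)\Big)\Big(\CP(\nu)+\frac\tau\lambda\Big).
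\]
\end{theorem}

The proof is in Section \ref{sec:values}.

\begin{theorem}[\textbf{Rank in Place of Width for LoRA}]\label{thm:lora}
In Definition \ref{def:lora}, for all $s,\lambda>0$,
\[
 \CP(\mu_s)\le C\,\frac s\lambda\exp\Big(C\,\frac{\Lambda^2+rB_a^2B_\sigma^2}s\Big).
\]
Always $\Lambda\le B_y+B_aB_\sigma\sqrt p$. If $W_0$, the data and the $|a_j|$ are fixed and the signs of the $a_j$ are independent and uniform, then $\E\Lambda^2\le C(B_y^2+B_a^2B_\sigma^2)$.
\end{theorem}

The proof is in Appendix \ref{app:lora}. The LoRA exponent in \cite{SKFMS} is $(B_y+B_aB_\sigma\sqrt p)^2/s$. It is stated there for the log-amplified penalty, and the same argument gives it for weight decay. For $r\le p$ our exponent is never of larger order, and for most sign patterns it is bounded independently of $p$.

Theorems \ref{thm:frozen} and \ref{thm:lora} use the following substitute for the Holley--Stroock bound. In its setting (F1) would give an exponent of order $(\sum_jb_j)^2+(\sum_jb_j)\sqrt{F(G_0)}$.

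\begin{lemma}[\textbf{Perturbation by a Convex Function of a Sum}]\label{lem:pert}
Let $F\ge0$ be a convex function with $1$-Lipschitz gradient on a Euclidean space $\mathcal H$. For $j\le N$ let $\nu_j$ be a probability measure on a Euclidean space, and let $g_j$ be a measurable map from that space to $\mathcal H$ whose range has diameter at most $b_j>0$. Put $b=\max_jb_j$ and $G_0=\sum_j\E_{\nu_j}g_j$. Then the measure
\begin{equation}\label{eq:mu}
 \mu(dx)\propto\exp\Big(-F\Big(\sum_jg_j(x_j)\Big)\Big)\prod_j\nu_j(dx_j)
\end{equation}
satisfies
\begin{align*}
 \CP(\mu)&\le400\exp\Big(200\sum_jb_j^2+b\sqrt{2F(G_0)}\Big)\max_j\CP(\nu_j),\\
 \CL(\mu)&\le C\exp\Big(Cb\sum_jb_j+b\sqrt{2F(G_0)}\Big)\max_j\CL(\nu_j).
\end{align*}
\end{lemma}

Finally we convert these bounds into training times. Only universal constants are left unspecified.

\begin{theorem}[\textbf{Convergence of the SDE for Attention}]\label{thm:sde}
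Let $\phi\in\{\phi_2,\phi_{\log}\}$ and $\tV^\star=\min\tV$. Let $k$ be the number of weights per head, so $k=2dr$ or $k=2dr+d^2$. Put $\varrho=\sqrt{1+\Theta^2/\lambda}$ and $\Gamma=C_0\varrho^3\big(\lambda+L\Theta(1+\beta B_x^2)\big)$, where $C_0$ is a large universal constant.

{\rm(a)} Let $0<\epsilon\le\lambda$ and $\tau=\epsilon/\big(4k\log(24\varrho\Gamma/\epsilon)\big)$. Draw $T_0$ uniformly from $[-k^{-1/2},k^{-1/2}]^{Hk}$. Then $\E\tV(T_t)\le\tV^\star+\epsilon$ as soon as
\[
 t\ge\frac H\tau\,\CL(\mu_s)\log\frac{2\Theta^2+4\lambda}\epsilon\quad\text{(frozen values)},\qquad
 t\ge\frac{H^2}{\tau^2}\,\CP(\mu_s)(\Theta^2+2\lambda)\quad\text{(trained values)}.
\]

{\rm(b)} With frozen values, $\phi=\phi_2$ and $T_0\sim\nu^{\otimes H}$, for all $\tau,t>0$,
\[
 \E\hR(T_t)\le\tV^\star+\frac{\beta^2B_x^4L\Theta}{\lambda^2}\cdot\frac{\tau(\Theta^2+r\tau)}d+\frac{\Theta^2}2\exp\Big(-\frac{\tau t}{H\,\CL(\mu_s)}\Big).
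\]
\end{theorem}

The proof is in Appendix \ref{app:sde}.

\begin{remark}[\textbf{Run-Time}]
Fix $L,B_x,B_y,\beta$ and $\lambda$. The times in (a) are $He^{\widetilde O(k/\epsilon)}$ and $H^2e^{\widetilde O(k/\epsilon)}$. At the same temperature, \eqref{eq:old} gives $e^{\widetilde O(Hk/\epsilon)}$. A temperature $s=O(\epsilon/(Hk))$ cannot be avoided in general. Indeed, when $\hR$ is constant, the identity $\E_{\mu_s}\langle T,\nabla\tV\rangle=sHk/2$ and the bound $a\phi'(a)\le4\phi(a)$ give $\E_{\mu_s}\tV-\tV^\star\ge sHk/8$. By (b), if $r\le d$, the training error alone reaches $\tV^\star+\epsilon$ in time $He^{O(1/\epsilon)}$, uniformly in $d$, $r$ and $n$.
\end{remark}

\begin{remark}[\textbf{Other Parameterizations}]
Theorems \ref{thm:frozen} and \ref{thm:values} use only that $A_i(\theta)$ is row-stochastic. They therefore also hold with masks or positional biases, and when $\theta$ consists of LoRA factors for the query and key matrices.
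\end{remark}

\section{Proof of Isoperimetry for Regression on Attention}\label{sec:frozen}

Let $\mu$ be as in \eqref{eq:mu}, with $F$ as in Lemma \ref{lem:pert}. In the next two lemmas the $g_j$ may be unbounded. We assume only that $\Psi(u)=\sum_j\log\E_{\nu_j}e^{\langle u,g_j\rangle}$ is finite for all $u\in\mathcal H$.

\begin{lemma}[Recentering]\label{lem:center}
There is $u\in\mathcal H$ with $|u|^2\le2F(G_0)$ for which the following holds. Define
\[
 \pi_j\propto e^{\langle u,g_j\rangle}\nu_j,\quad\pi=\bigotimes_j\pi_j,\quad\bar g_j=\E_{\pi_j}g_j,\quad\bar G=\sum_j\bar g_j,\quad\xi_j=g_j-\bar g_j,\quad S=\sum_j\xi_j .
\]
Then $u=-\nabla F(\bar G)$ and $\mu=Z^{-1}e^{-P(S)/2}\pi$, where $Z\le1$ and
\[
 P(z)=2\big(F(\bar G+z)-F(\bar G)+\langle u,z\rangle\big)\ge0 .
\]
\end{lemma}

\begin{proof}
The conjugate $F^*$ is strongly convex, so $u\mapsto F^*(-u)+\Psi(u)$ has a minimizer. There $\bar G=\nabla\Psi(u)\in\partial F^*(-u)$, which means $u=-\nabla F(\bar G)$. The formula for $\mu$ follows by substitution. By convexity of $F$ and of $\Psi$,
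\[
 F(G_0)-F(\bar G)\ge\langle u,\nabla\Psi(u)-\nabla\Psi(0)\rangle\ge0 .
\]
A nonnegative function with $1$-Lipschitz gradient satisfies $|\nabla F|^2\le2F$. Hence $|u|^2\le2F(G_0)$.
\end{proof}

For the squared loss $P(z)=|z|^2$. In general $P$ is convex and nonnegative, vanishes at $0$, and has $2$-Lipschitz gradient. Therefore
\[
 P(z)\le|z|^2,\qquad\langle\nabla P(z),z\rangle\ge P(z),\qquad|\nabla P|\le2\sqrt P,
\]
and $\sqrt P$ is $1$-Lipschitz. From now on $P$ and $\nabla P$ without an argument are evaluated at $S$. Put
\[
 Q=\sum_j|\xi_j|^2,\qquad v_j=\E_{\pi_j}|\xi_j|^2,\qquad v=\sum_jv_j .
\]
Let $\E_j$ integrate out $x_j$ under $\pi_j$, and let $\mu_j$ be the conditional law of $x_j$ under $\mu$ given the other coordinates. Since $P(z+z')\le P(z)+\langle\nabla P(z),z'\rangle+|z'|^2$,
\begin{equation}\label{eq:drift}
 P-\E_jP\ge\langle\nabla P,\xi_j\rangle-|\xi_j|^2-v_j,\qquad\text{so}\qquad\sum_j(P-\E_jP)\ge P-Q-v .
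\end{equation}

\begin{lemma}[Variance Inequality]\label{lem:main}
Let $R>0$ with $R\ge216v$, and let $q_j\ge0$ with $\sum_jq_j\le1$. Put $\Omega_j=\{q_jP(S-\xi_j)\le8R\}$, an event that does not involve $x_j$. For every bounded measurable $f$ there is $c\in\R$ such that
\[
 \int(f-c)^2d\mu\le200\,e^{R/2}\sum_j\int_{\Omega_j}\Var_{\mu_j}(f)\,d\mu+\frac{30}R\int Q\,(f-c)^2d\mu .
\]
\end{lemma}

\begin{proof}
Steps 1 and 2 prove a spectral gap for $\pi$ restricted to a set $K$ on which $P\le R$. Step 3 controls the mass outside $K$, and Step 4 combines the two bounds.

In this proof $\E$ is the expectation over independent $x,x'\sim\pi$. A superscript $j$ means that $x_j$ has been replaced by $x_j'$. Let $a_j\in[0,1]$ be a function of $(x,x_j')$ that is symmetric under exchanging $x_j$ and $x_j'$. Let $\mathcal W\ge R$ be an integrable function of $x$. Then
\begin{equation}\label{eq:lyap}
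 \sum_j\E\Big[a_jf^2\,\frac{\mathcal W-\mathcal W^j}{\mathcal W}\Big]\le\frac12\sum_j\E\big[a_j(f-f^j)^2\big].
\end{equation}
To see this, symmetrize the left side and use $f^2\mathcal W^j/\mathcal W+(f^j)^2\mathcal W/\mathcal W^j\ge2ff^j$.

Define
\[
 \Phi=P+2Q,\quad K=\{\Phi\le R\},\quad\chi=\big(1-\sqrt{\Phi/R}\big)_+,\quad
 \mathcal E=\frac12\sum_j\E\big[\one_K\one_K^j(f-f^j)^2\big].
\]
Since $\E\Phi\le3v<R$, we have $\E\chi>0$. Choose $c$ with $\E[\chi(f-c)]=0$, and replace $f$ by $f-c$. Write $I=\E[f^2\one_K]$.

\step{Step 1: Drift Inside $K$}
By \eqref{eq:drift} and the identity $\sum_j(Q-\E_jQ)=Q-v$,
\[
 \sum_j(\Phi-\E_j\Phi)\ge P+Q-3v\ge\Phi/2-3v .
\]
A move that leaves $K$ increases $\Phi$. So on $K$ we have $\one_K^j(\Phi-\Phi^j)\ge\Phi-\Phi^j$. Apply \eqref{eq:lyap} with $a_j=\one_K\one_K^j$ and $\mathcal W=\Phi+R$, which lies in $[R,2R]$ on $K$. This gives
\begin{equation}\label{eq:in}
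 \frac1R\,\E[\Phi f^2\one_K]\le4\mathcal E+\frac{12v}RI .
\end{equation}

\step{Step 2: A Spectral Gap on $K$}
If $\chi\ge\chi^j$, write $\chi f-\chi^jf^j=\chi^j(f-f^j)+(\chi-\chi^j)f$. Otherwise exchange the roles of the two points. In both cases
\[
 (\chi f-\chi^jf^j)^2\le2\,\one_K\one_K^j(f-f^j)^2+2(\chi-\chi^j)^2\big(f^2\one_K+(f^2\one_K)^j\big).
\]
The number $\sqrt\Phi$ is the norm of $(\sqrt P,\sqrt2\xi_1,\dots,\sqrt2\xi_N)$. Hence $(\chi-\chi^j)^2\le3|\xi_j-\xi_j^j|^2/R$. Averaged over $x'$ and summed over $j$, this is at most $3(Q+v)/R$. As $\chi f$ is centered and $2Q\le\Phi$, (F2) yields
\[
 \E[\chi^2f^2]\le\frac12\sum_j\E(\chi f-\chi^jf^j)^2\le2\mathcal E+\frac3R\E[\Phi f^2\one_K]+\frac{6v}RI .
\]
On $K$ we have $1\le2\chi^2+2\Phi/R$. Together with \eqref{eq:in} this gives
\[
 I\le4\mathcal E+\frac8R\E[\Phi f^2\one_K]+\frac{12v}RI\le36\mathcal E+\frac{108v}RI .
\]
Since $R\ge216v$, we conclude that $I\le72\mathcal E$.

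\step{Step 3: Drift Towards $K$}
We first show that the coordinates $j$ with $x\in\Omega_j$ supply enough drift. Suppose $x\notin\Omega_j$. Then $\sqrt{q_j}(\sqrt P+|\xi_j|)>\sqrt{8R}$, so either $|\xi_j|\ge\sqrt P$ or $q_jP>2R$. In both cases
\[
 \sqrt P\,|\xi_j|\le|\xi_j|^2+P\sqrt{q_j}\,|\xi_j|/\sqrt{2R}.
\]
Summing and using Cauchy--Schwarz,
\[
 2\sqrt P\sum_{j:\,x\notin\Omega_j}|\xi_j|\le2Q+P\sqrt{2Q/R}\le2Q+\frac P2+\frac{PQ}R .
\]
The first inequality in \eqref{eq:drift} and the bound $|\nabla P|\le2\sqrt P$ now give
\begin{equation}\label{eq:drift2}
 \sum_j\one_{\Omega_j}(P-\E_jP)\ge\frac P2-3Q-v-\frac{PQ}R .
\end{equation}

For the rest of the proof take
\[
 a_j=\one_{\Omega_j}e^{-\max(P,P^j)/2},\qquad\mathcal W=P+R,\qquad\mathcal M=\frac1{2Z}\sum_j\E\big[a_j(f-f^j)^2\big].
\]
Checking both signs of $P-P^j$ shows that $a_j(P-P^j)\ge\one_{\Omega_j}e^{-P/2}(P-P^j)$. So \eqref{eq:lyap} and \eqref{eq:drift2} imply
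\[
 \int\Big(\frac P{2(P+R)}-\frac{4Q+v}R\Big)f^2d\mu\le\mathcal M .
\]
Outside $K$, either $P>R/2$ or $Q>R/4$. Thus $\one_{K^c}\le3P/(P+R)+4Q/R$, and
\begin{equation}\label{eq:out}
 \int_{K^c}f^2d\mu\le6\mathcal M+\frac1R\int(28Q+6v)f^2d\mu .
\end{equation}

\step{Step 4: Comparison of the Forms}
On $K$ we have $P(S-\xi_j)\le2P+2Q\le2R$, so $K\subset\Omega_j$. Therefore $\one_K\one_K^j\le e^{R/2}a_j$, and Step 2 gives
\[
 \int_Kf^2d\mu\le I/Z\le72e^{R/2}\mathcal M .
\]
The function $\bar f=\E_{\mu_j}f$ does not depend on $x_j$, and
\[
 \tfrac12a_j(f-f^j)^2\le\one_{\Omega_j}\big(e^{-P/2}(f-\bar f)^2+e^{-P^j/2}(f^j-\bar f)^2\big).
\]
Hence $\mathcal M\le2\sum_j\int_{\Omega_j}\Var_{\mu_j}(f)\,d\mu$. Add \eqref{eq:out} to the bound on $K$, and absorb the term with coefficient $6v/R\le1/36$. The resulting constants are at most $156\cdot\frac{36}{35}<200$ and $28\cdot\frac{36}{35}<30$.
\end{proof}

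\begin{proof}[Proof of Lemma \ref{lem:pert}]
Put $\kappa=\sum_jb_j^2$. Then $|\xi_j|\le b_j$ and $Q,v\le\kappa$. Up to a constant, $\log(d\mu_j/d\nu_j)$ equals $\langle u,g_j\rangle-P/2$. Since $\sqrt P$ is $1$-Lipschitz, $|P-P(S-\xi_j)|\le2b_j\sqrt{P(S-\xi_j)}+b_j^2$. So the oscillation of $\log(d\mu_j/d\nu_j)$ in $x_j$ is at most
\begin{equation}\label{eq:osc}
 b|u|+2b_j\sqrt{P(S-\xi_j)}+b_j^2 .
\end{equation}

\step{Step 1: Poincar\'e Inequality}
Apply Lemma \ref{lem:main} with $R=216\kappa$ and $q_j=b_j^2/\kappa$. Its last term is at most half of its left side. On $\Omega_j$ we have $b_j\sqrt{P(S-\xi_j)}\le\sqrt{8R\kappa}\le42\kappa$, so \eqref{eq:osc} is at most $b|u|+85\kappa$. By (F1),
\[
 \CP(\mu)\le400\,e^{193\kappa+b|u|}\max_j\CP(\nu_j).
\]

\step{Step 2: Log-Sobolev Inequality}
Let $\int f^2d\mu=1$ and $\omega=f^2e^{-P/2}/Z$. Since $Z\le1$,
\[
 \Ent_\pi\omega\ge\Ent_\mu f^2-\tfrac12\int Pf^2d\mu .
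\]
Also $\omega/\E_j\omega=(f^2/\E_{\mu_j}f^2)\,e^{-P/2}/\E_je^{-P/2}$. So by Jensen's inequality,
\[
 \E_\pi\Ent_{\pi_j}\omega\le\int\Ent_{\mu_j}f^2\,d\mu+\tfrac12\int(\E_jP-P)f^2d\mu .
\]
Sum over $j$, and use (F2) and \eqref{eq:drift}. By homogeneity, for every $f$,
\begin{equation}\label{eq:defect}
 \Ent_\mu f^2\le\sum_j\int\Ent_{\mu_j}f^2\,d\mu+\kappa\int f^2d\mu .
\end{equation}
As $\sqrt{P(S-\xi_j)}\le\sum_lb_l$, the quantity \eqref{eq:osc} is at most $b|u|+3b\sum_lb_l$ everywhere. Applying \eqref{eq:defect} to $f-\E_\mu f$ and using (F1) and (F3), we get
\[
 \CL(\mu)\le e^{b|u|+3b\sum_lb_l}\max_j\CL(\nu_j)+(1+\kappa/2)\CP(\mu).
\]
Step 1 and the bound $\kappa\le b\sum_lb_l$ complete the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:frozen}]
The measure $\mu_s$ has the form \eqref{eq:mu} with $\nu_j=\nu$ and
\[
 g_j(\theta)=\sqrt{\tfrac2{ns}}\,\big(A_i(\theta)X_iW_v\big)_{i\le n},\qquad y=\sqrt{\tfrac2{ns}}\,(Y_i)_{i\le n},\qquad F(z)=\tfrac12|z-y|^2 .
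\]
A row-stochastic $m\times m$ matrix has norm at most $\sqrt m$, so we may take $b_j=2B\sqrt{2/s}$. Then $b\sum_jb_j=8HB^2/s\le8B\Theta/s$ and $b\sqrt{2F(G_0)}\le4B\Theta/s$. Lemma \ref{lem:pert} gives both bounds on $\mu_s$.

For $\phi_2$ the measure $\nu$ is Gaussian with variance $\tau/(2\lambda)$. For $\phi_{\log}$, write $\phi_{\log}(a)=\psi(a^2)$ with $\psi(z)=z\log(1+z)$, which is convex. Let $z_0=\sqrt{\tau/\lambda}$, and define $\widetilde\psi$ by replacing $\psi$ on $[0,z_0]$ with its tangent line at $z_0$. Then
\[
 0\le\psi-\widetilde\psi\le\frac{z_0^2}{1+z_0}\le\frac\tau\lambda,\qquad\widetilde\psi'\ge\frac{z_0}{1+z_0}.
\]
Thus $\frac\lambda\tau\widetilde\psi(|\theta|^2)$ is strongly convex with modulus $2/(z_0+z_0^2)$, and it differs from the potential of $\nu$ by a function of oscillation at most $1$. By (F1), $\CL(\nu)\le\frac e2(z_0+z_0^2)$.
\end{proof}

\section{Proof of the Poincar\'e Inequality with Trained Values}\label{sec:values}

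We need a way to combine two blocks of variables without differentiating their interaction. The same lemma is used for LoRA.

\begin{lemma}[Two Blocks]\label{lem:two}
Let $\nu,\gamma$ be probability measures, let $J\ge0$, and let $\eta\propto e^{\ell(\theta,w)}\nu(d\theta)\gamma(dw)$. Let $\mathcal C$ be a set with $\gamma(\mathcal C)\ge1/2$. Suppose that for every $\theta$ we have $\int e^{\ell(\theta,\cdot)}d\gamma\le e^J$ and $\ell(\theta,\cdot)\ge-J$ on $\mathcal C$, and that the conditional law $\eta_\theta$ of $w$ has $\CP(\eta_\theta)\le c_1$. Then
\[
 \CP(\eta)\le4e^{4J}\big(\CP(\nu)+c_1\big).
\]
\end{lemma}

\begin{proof}
Put $\delta=e^{-2J}/2$ and $\gamma_{\mathcal C}=\gamma(\cdot\,|\,\mathcal C)$. The integral $\int e^{\ell}d\gamma$ lies in $[e^{-J}/2,e^J]$. So the $\theta$-marginal of $\eta$ has Poincar\'e constant at most $\CP(\nu)/\delta$, and $d\gamma_{\mathcal C}/d\eta_\theta\le1/\delta$.

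Let $\bar f(\theta)=\int f(\theta,\cdot)\,d\gamma_{\mathcal C}$. Since $\gamma_{\mathcal C}$ does not depend on $\theta$, we have $|\nabla\bar f|^2\le\delta^{-1}\E_{\eta_\theta}|\nabla_\theta f|^2$. The difference $\bar f-\E_{\eta_\theta}f$ is the covariance of $f$ with $d\gamma_{\mathcal C}/d\eta_\theta$, whose variance is at most $\delta^{-1}-1$. Hence $\E_{\eta_\theta}(f-\bar f)^2\le\delta^{-1}\Var_{\eta_\theta}f$. Therefore
\[
 \sqrt{\Var_\eta f}\le\|f-\bar f\|_{L^2(\eta)}+\sqrt{\Var_\eta\bar f}
 \le\sqrt{\frac{c_1}\delta}\,\|\nabla_wf\|_{L^2(\eta)}+\frac{\sqrt{\CP(\nu)}}\delta\,\|\nabla_\theta f\|_{L^2(\eta)} .
\]
The claim follows by Cauchy--Schwarz.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:values}]
Write $W_j=\omega w_j$ with $\omega^2=\tau/(2\lambda)$, and let $\gamma$ be the standard Gaussian measure on $\R^{d\times d}$. Gradients and Poincar\'e constants will always refer to the original variables $(\theta_j,W_j)$. Stack the samples into the $nm\times d$ matrices
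\[
 h(\theta)=(nH\lambda)^{-1/2}\big(A_i(\theta)X_i\big)_{i\le n},\qquad y=\sqrt{2H/(n\tau)}\,(Y_i)_{i\le n}.
\]
Then $\mu=\mu_s$ has the form \eqref{eq:mu} with $\nu_j=\nu\otimes\gamma$, $g_j=h(\theta_j)w_j$ and $F(z)=\frac12|z-y|^2$. Here $\Psi$ is finite and $G_0=0$. Put
\[
 b^2=\frac{L^2}{H\lambda},\qquad\zeta=1+Hb^2=1+\frac{L^2}\lambda,\qquad M=d+\frac{|y|^2}H\le d+\frac{2B_y^2}\tau ,
\]
so that $|h(\theta)|\le b$. We must show that $\CP(\mu)\le e^{C\zeta^2M}(\CP(\nu)+\omega^2)$.

\step{Step 1: The Product Measure}
Lemma \ref{lem:center} gives $u=y-\bar G$ and $|u|\le|y|$. Under $\pi_j$ and given $\theta_j$, the matrix $w_j$ is Gaussian with mean $h^\top u$ and identity covariance. Therefore
\[
 \sum_j\E_{\pi_j}|h^\top u|^2=\langle u,\bar G\rangle=\langle u,y-u\rangle\le|y|^2/4 ,
\]
and
\begin{equation}\label{eq:v}
 v+\sum_j|\bar g_j|^2=\sum_j\E_{\pi_j}|g_j|^2\le b^2|y|^2/4+Hb^2d\le\zeta M .
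\end{equation}

\step{Step 2: The Remainder Term}
For a standard Gaussian scalar $z$, integration by parts gives $\E z^2f^2=\E f^2+2\E zff'$, and so $\E z^2f^2\le2\E f^2+4\E f'^2$. By the singular value decomposition, a standard Gaussian vector $z$ and a linear map $\Pi$ then satisfy
\begin{equation}\label{eq:gauss}
 \E|\Pi z|^2f^2\le2|\Pi|^2\,\E f^2+4\|\Pi\|_{\rm op}^2\,\E|\nabla_zf|^2 .
\end{equation}
Condition $\mu$ on all the $\theta_j$, and let $\mathsf h$ be the linear map $w\mapsto\sum_jh(\theta_j)w_j$. Then $w=\bar w+\Sigma^{1/2}z$, where $\Sigma=(I+\mathsf h^*\mathsf h)^{-1}\preceq I$ and $\bar w=\Sigma\mathsf h^*y$. In particular $|\bar w|\le|y|/2$. The map $\Pi_0w=(h(\theta_j)w_j)_{j\le H}$ has $\|\Pi_0\|_{\rm op}\le b$ and $|\Pi_0|^2\le Hb^2d\le\zeta M$. By \eqref{eq:v},
\[
 Q\le2|\Pi_0w|^2+2\zeta M\le4|\Pi_0\Sigma^{1/2}z|^2+3\zeta M .
\]
Applying \eqref{eq:gauss} and integrating over the $\theta_j$, we obtain for every test function $f$
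\begin{equation}\label{eq:Q}
 \int Qf^2d\mu\le11\zeta M\int f^2d\mu+16b^2\omega^2\int|\nabla f|^2d\mu .
\end{equation}

\step{Step 3: One Head}
Take $R=660\zeta M$ and $q_j=1/H$ in Lemma \ref{lem:main}, which \eqref{eq:v} permits. The conditional law $\mu_j$ is proportional to $e^\ell\,\nu\otimes\gamma$, where
\[
 \ell(\theta,w)=\langle y_{(j)},h(\theta)w\rangle-\tfrac12|h(\theta)w|^2,\qquad
 y_{(j)}=y-\sum_{l\ne j}g_l=u-(S-\xi_j)+\bar g_j .
\]
On $\Omega_j$ we have $|y_{(j)}|^2\le3(HM+8HR+\zeta M)$, so $b^2|y_{(j)}|^2\le C\zeta^2M$. Consequently
\[
 \int e^\ell d\gamma\le e^{b^2|y_{(j)}|^2/2}\le e^{C\zeta^2M}.
\]
Since $\E_\gamma\|w\|_{\rm op}\le2\sqrt d$ \cite[Theorem 7.3.1]{Ver}, the set $\mathcal C=\{\|w\|_{\rm op}\le4\sqrt d\}$ has $\gamma(\mathcal C)\ge1/2$. On it $|h(\theta)w|\le4b\sqrt d$ for all $\theta$, and so
\[
 \ell\ge-4b|y_{(j)}|\sqrt d-8b^2d\ge-C\zeta^2M .
\]
Given $\theta_j$, the law of $W_j$ under $\mu_j$ is Gaussian with covariance at most $\omega^2I$. By Lemma \ref{lem:two},
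\[
 \CP(\mu_j)\le e^{C\zeta^2M}\big(\CP(\nu)+\omega^2\big)\qquad\text{on }\Omega_j .
\]

\step{Step 4: All Heads}
Insert this bound into Lemma \ref{lem:main}, and apply \eqref{eq:Q} to $f-c$. We get
\[
 \int(f-c)^2d\mu\le e^{C\zeta^2M}\big(\CP(\nu)+\omega^2\big)\int|\nabla f|^2d\mu+\frac12\int(f-c)^2d\mu ,
\]
which proves the theorem.
\end{proof}

\section{Conclusion}

For the attention model of \cite{SKFMS}, the worst-case exponent of the Poincar\'e and log-Sobolev constants has order $B(HB+B_y)/s$. With averaged heads, training time is polynomial in the number of heads, even when the value matrices are trained. Theorem \ref{thm:lower} also shows that the exponential dependence of these constants on the inverse temperature cannot be removed for arbitrary data.

Our universal constants are large, so \eqref{eq:old} remains numerically better when $H$ is small. We do not know the optimal exponent in Theorem \ref{thm:values}. Theorem \ref{thm:lora} does not cover periodic activations or the log-amplified penalty. Head-independent bounds for a feedforward block placed after the attention layer would need a different argument, because the loss is then no longer convex in the sum of the heads.

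\appendix
\section{Proofs of SDE Convergence}\label{app:sde}

We first record two derivative bounds. Let $G$ be a matrix whose rows $G_l$ have norm at most $z_0$, and consider the map $M\mapsto\RSM_\beta(M)G$ in a direction $\Delta$. Let $\langle\cdot\rangle$ denote the softmax average over $l$ in row $a$. The first and second derivatives of that row are
\[
 \beta\big\langle G_l(\Delta_{al}-\langle\Delta_{a\cdot}\rangle)\big\rangle\qquad\text{and}\qquad
 \beta^2\big\langle(G_l-\langle G\rangle)(\Delta_{al}-\langle\Delta_{a\cdot}\rangle)^2\big\rangle .
\]
So the first and second derivatives of the map have norms at most
\begin{equation}\label{eq:soft}
 \beta z_0|\Delta|\qquad\text{and}\qquad2\beta^2z_0|\Delta|^2 .
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm:sde}(a)]
Let $D=Hk$, and let $T^\star$ be a minimizer of $\tV$. Both profiles satisfy $\phi(a)\ge a^2-1$, and $\tV^\star\le\tV(0)\le\Theta^2/2$. Hence
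\begin{equation}\label{eq:coer}
 \tV(T)-\tV^\star\ge\frac\lambda{2H}|T|^2-\frac{\lambda\varrho^2}2,\qquad|T^\star|^2\le H\varrho^2 .
\end{equation}

Suppose $\max_j|T_j-T_j^\star|\le1$. Then $|T|^2\le4H\varrho^2$, and each residual has norm at most $2\Theta\varrho$. The score matrix has derivative of norm at most $B_x^2|\theta_j|$ in $\theta_j$. So by \eqref{eq:soft}, in both models, the derivative of $\widehat Y_i$ in $T_j$ has norm at most $\frac LH(1+\beta B_x^2)(1+|T_j|^2)$. Also $\phi'(a)\le C(1+a^2)$. Summing over the heads gives $\sum_j|\nabla_{T_j}\tV|\le\Gamma$ on this region, if $C_0$ is large.

Put $\delta=\epsilon/(8\Gamma)\le1$ and $Z_s=\int e^{-2(\tV-\tV^\star)/s}dT$. On the cube of half-side $\delta/\sqrt k$ around $T^\star$ we have $\tV-\tV^\star\le\delta\Gamma$. Therefore
\[
 Z_s\ge(2\delta/\sqrt k)^De^{-2\delta\Gamma/s}.
\]
Since $sD=\tau k\le\lambda\varrho^2$, we have $1/s\ge D/(\lambda\varrho^2)$. So by \eqref{eq:coer},
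\[
 Z_s\le Z_{2s}\le\int e^{-D(\tV-\tV^\star)/(\lambda\varrho^2)}dT\le(2\pi e\varrho^2/k)^{D/2}\le(6\varrho/\sqrt k)^D .
\]
Apply the entropy inequality $\E_\rho\psi\le\KL(\rho|\mu_s)+\log\E_{\mu_s}e^\psi$ to $\psi=(\tV-\tV^\star)/s$, for which $\E_{\mu_s}e^\psi=Z_{2s}/Z_s$. This gives
\[
 \E\tV(T_t)-\tV^\star\le s\KL(\rho_t|\mu_s)+\tau k\log\frac{3\varrho}\delta+2\delta\Gamma=s\KL(\rho_t|\mu_s)+\frac\epsilon2 .
\]

On the support of $\rho_0$ we have $|T_j|\le1$ for all $j$, so $2\tV\le\Theta^2+\lambda$. Thus
\[
 s\log\frac{d\rho_0}{d\mu_s}\le\tau k\log(3\varrho)+\Theta^2+\lambda\le\Theta^2+2\lambda .
\]
With frozen values, (F4) gives $s\KL(\rho_t|\mu_s)\le(\Theta^2+2\lambda)e^{-st/\CL(\mu_s)}$, which is at most $\epsilon/2$ at the stated times. With trained values, the bound $\KL\le\chi^2$ and (F4) give, at the stated times,
\[
 s\KL(\rho_t|\mu_s)\le s\exp\Big(\frac{\Theta^2+2\lambda}s-\frac{st}{\CP(\mu_s)}\Big)\le s\le\frac\epsilon2 .\qedhere
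\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:sde}(b)]
The free energy $\mathcal F(\rho)=\E_\rho\hR+\frac s2\KL(\rho|\nu^{\otimes H})$ equals $\mathcal F(\mu_s)+\frac s2\KL(\rho|\mu_s)$. Since $\mathcal F(\mu_s)\ge0$ and $\mathcal F(\rho_0)\le\Theta^2/2$, (F4) gives
\[
 \E\hR(T_t)\le\mathcal F(\rho_t)\le\mathcal F(\mu_s)+\tfrac12\Theta^2e^{-st/\CL(\mu_s)} .
\]
Let $\gamma_u=N(T^\star,uI)$ and $\omega^2=\tau/(2\lambda)$. Then $\frac s2\KL(\gamma_{\omega^2}|\nu^{\otimes H})=\frac\lambda{2H}|T^\star|^2$. By the heat equation,
\[
 \mathcal F(\mu_s)\le\mathcal F(\gamma_{\omega^2})=\tV^\star+\frac12\int_0^{\omega^2}\E_{\gamma_u}\Delta\hR\;du .
\]

We bound the Laplacian as in \cite{SKFMS}. The score matrix of sample $i$ is affine in each entry of $W_Q$, and the squared norms of its partial derivatives in these entries sum to $|X_i|^2|X_iW_K|^2/d$. The same holds with $W_Q$ and $W_K$ exchanged. Using \eqref{eq:soft} with $z_0=B\le\Theta$,
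\[
 \Delta\hR\le\frac{3\beta^2B\Theta B_x^2}{nd}\sum_{i,j}\big(|X_iW_Q^{(j)}|^2+|X_iW_K^{(j)}|^2\big).
\]
For each $i$, the sum over $j$ has $\gamma_u$-mean at most $B_x^2(|T^\star|^2+2Hru)$. For weight decay $|T^\star|^2\le H\Theta^2/\lambda$. So for $u\le\omega^2$,
\[
 \E_{\gamma_u}\Delta\hR\le3\beta^2B_x^4L\Theta(\Theta^2+r\tau)/(d\lambda).
\]
Multiplying by $\omega^2/2$ proves the claim.
\end{proof}

\section{A Lower Bound on the Poincar\'e Constant}\label{app:lower}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Take $n=d=r=\beta=1$ and $m=2$. For a small universal $\delta>0$ let
\[
 X_1=(1,-\delta)^\top,\quad B_x=\sqrt2,\quad W_v=B_w=B/2,\quad Y_1=-B_y\mathbf e,\quad\mathbf e=(1,2)^\top/\sqrt5 .
\]
Dividing $W_v$ and $Y_1$ by $B/2$, and $s$ and $\lambda$ by $B^2/4$, changes neither $\mu_s$ nor the statement. So assume $B=2$, and put $M=H/\sqrt5+B_y$. Then $B\Theta\le9M$ and $1\le\lambda/\tau\le9c_0M/s$.

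\step{Step 1: Two Wells and a Barrier}
Let $\varsigma$ be the logistic function. A head with $W_QW_K=a$ has output
\[
 o(a)=-\delta(1,1)^\top+(1+\delta)\big(\varsigma((1+\delta)a),\ \varsigma(-\delta(1+\delta)a)\big)^\top .
\]
Write $a_j=W_Q^{(j)}W_K^{(j)}$. Then $\mu_s=Z^{-1}e^{-|z|^2/s}\nu^{\otimes H}$, where $z=\sum_jo(a_j)+B_y\mathbf e$. Consider the intervals
\[
 I_-=\delta^{-1/2}[-2,-1],\qquad I_0=\delta^{-1/2}[1,2],\qquad I_+=\delta^{-2}[1,2].
\]
As $\delta\to0$, the output converges uniformly on them to $o_-=(0,\frac12)$, $o_0=(1,\frac12)$ and $o_+=(1,0)$, respectively. These points satisfy
\[
 \langle\mathbf e,o_\pm\rangle=1/\sqrt5,\qquad\langle\mathbf e,o_0\rangle=2/\sqrt5,\qquad\tfrac45o_-+\tfrac15o_+=\mathbf e/\sqrt5 .
\]
The first coordinate of $o$ increases in $a$, the second decreases, and both exceed $-\delta$. Splitting at $a=\delta^{-1/2}$ therefore shows that $\liminf_{\delta\to0}\inf_a\langle\mathbf e,o(a)\rangle\ge1/\sqrt5$.

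Fix $\eta=10^{-4}$, then $\delta$ small, then $H_0$ large. For $H\ge H_0$ we have $\eta M\ge1/4$, $H+1\le3M$, and the following.
\begin{enumerate}
\item[(i)] $\langle\mathbf e,z\rangle\ge(1-\eta)M$ everywhere.
\item[(ii)] If $\lfloor H/5\rfloor$ of the $a_j$ lie in $I_+$ and the others lie in $I_-$, then $|z|\le(1+\eta)M$.
\item[(iii)] If $|z|\le(1+2\eta)M$ and $a_1\in I_0$, then moving $a_1$ to any point of $I_-\cup I_+$ lowers $|z|^2$ by at least $M/2$.
\end{enumerate}
To check (iii), note that (i) gives $|z-M\mathbf e|^2\le10\eta M^2$. The move adds to $z$ a vector $z'$ with $\langle\mathbf e,z'\rangle\le-0.44$ and $|z'|\le1.01$. So $|z|^2$ changes by at most $-0.88M+0.07M+1.03\le-M/2$.

\step{Step 2: A Test Function}
Since $\lambda/\tau\ge1$, the integrals of $e^{-\lambda\phi/\tau}$ and $|\theta|^2e^{-\lambda\phi/\tau}$ over $\R^2$ are at most $C$. Each set $\{W_QW_K\in I_\pm\}$ contains a fixed disc. Hence there is a universal $C_1$ such that, with $\kappa=C_1\lambda/\tau$,
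\[
 \nu(W_QW_K\in I_\pm)\ge e^{-\kappa},\qquad\E_\nu|\theta|^2\le e^\kappa .
\]
Let $f$ be a smooth $1$-Lipschitz function of $a_1$ that equals $0$ to the left of $I_0$ and $1$ to its right. Put $\mu_*=\min_\pm\mu_s(a_1\in I_\pm)$. Then
\[
 \Var_{\mu_s}f\ge\mu_*/2,\qquad|\nabla f|^2\le|\theta_1|^2\one\{a_1\in I_0\}.
\]

On the set $\{|z|\le(1+2\eta)M,\ a_1\in I_0\}$, property (iii) bounds $e^{-|z|^2/s}$ by $e^{\kappa-M/(2s)}$ times its $\nu$-integral over $\{\theta_1:a_1\in I_\pm\}$, with the other heads fixed. This holds for either sign. So this set contributes at most $e^{2\kappa-M/(2s)}\mu_*$ to $\int|\nabla f|^2d\mu_s$.

The set $\{|z|>(1+2\eta)M\}$ contributes at most $Z^{-1}e^{\kappa-(1+2\eta)^2M^2/s}$. On the other hand, (ii) gives $\mu_*\ge Z^{-1}e^{-H\kappa-(1+\eta)^2M^2/s}$. Altogether,
\[
 \int|\nabla f|^2d\mu_s\le\big(e^{2\kappa-M/(2s)}+e^{3M\kappa-2\eta M^2/s}\big)\mu_* .
\]
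Choose $c_0$ so that $\kappa\le\eta M/(3s)$. The right side is then at most $2e^{-M/(4s)}\mu_*$. Hence $\CP(\mu_s)\ge\frac14e^{M/(4s)}\ge\frac14e^{B\Theta/(36s)}$.
\end{proof}

\section{Bounding the Poincar\'e Constant for LoRA}\label{app:lora}

\begin{proof}[Proof of Theorem \ref{thm:lora}]
Let $u_j$ be the rows of $U$, and put $z_{ij}=(W_0x_i)_j$. We have $\mu_s\propto e^{-2\hR/s}\nu(dV)\gamma(dU)$, where $\nu$ and $\gamma$ are now centered Gaussian measures with variance $s/(2\lambda)$ in each entry. For fixed $V$, the vector $\frac\alpha rUV^\top x_i$ is an isotropic Gaussian under $\gamma$. So the predictions $\widehat y_i$ satisfy
\begin{equation}\label{eq:mean}
 \frac1n\sum_i(\E_\gamma\widehat y_i-y_i)^2\le\Lambda^2\qquad\text{for every }V .
\end{equation}

\step{Step 1: The Law of $U$ Given $V$}
This law has the form \eqref{eq:mu} in the rows $u_j$, with
\[
 g_j=\sqrt{\tfrac2{ns}}\,\Big(a_j\sigma\big(z_{ij}+\tfrac\alpha r\langle u_j,V^\top x_i\rangle\big)\Big)_{i\le n},\qquad
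 F(z)=\tfrac12\Big|z-\sqrt{\tfrac2{ns}}\,(y_i)_{i\le n}\Big|^2 .
\]
Here $b_j=2B_\sigma|a_j|\sqrt{2/s}$, where a vanishing $b_j$ is handled by taking a limit. By \eqref{eq:mean}, $F(G_0)\le\Lambda^2/s$. Lemma \ref{lem:pert} bounds the Poincar\'e constant of this law by
\[
 c_1=C\,\frac s\lambda\exp\big(C(\Lambda^2+B_a^2B_\sigma^2)/s\big).
\]

\step{Step 2: A Set of Factors $U$ That Suits Every $V$}
Let $\varepsilon_j$ be independent uniform signs. We claim that for all fixed $z_j\in\R$ and $u_j\in\R^r$,
\begin{equation}\label{eq:vc}
 \E\sup_{x\in\R^r}\Big|\sum_j\varepsilon_ja_j\sigma(z_j+\langle u_j,x\rangle)\Big|^2\le CrB_a^2B_\sigma^2 .
\end{equation}
Write $\sigma(z)=\sigma(-\infty)+\int\one\{z\ge z'\}\,d\sigma(z')$, where $d\sigma$ has mass at most $2B_\sigma$. For fixed $z'$, the sets $\{j:z_j-z'+\langle u_j,x\rangle\ge0\}$ form a class of VC dimension at most $r+1$. Such a class has $\epsilon$-covering number at most $(C/\epsilon)^{Cr}$ in $L^2$ of any probability measure \cite[Theorem 2.6.4]{VW}. We use the measure with weights $a_j^2/|a|^2$. Chaining \cite[Corollary 2.2.5]{VW} then bounds the $L^2$ norm of the supremum of $|\sum_{j\in A}\varepsilon_ja_j|$ over sets $A$ in the class by $C\sqrt r\,|a|$. Minkowski's inequality in $z'$ gives \eqref{eq:vc}.

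Let $D_i(U)=\sup_V|\widehat y_i-\E_\gamma\widehat y_i|$. Symmetrization and \eqref{eq:vc} give $\E_\gamma D_i^2\le CrB_a^2B_\sigma^2$. By Markov's inequality there is a set $\mathcal C$ with $\gamma(\mathcal C)\ge1/2$ on which $\frac1n\sum_iD_i^2\le CrB_a^2B_\sigma^2$. With \eqref{eq:mean}, this shows that for $U\in\mathcal C$ and all $V$,
\[
 2\hR/s\le J:=C(\Lambda^2+rB_a^2B_\sigma^2)/s .
\]
Since $\hR\ge0$, Lemma \ref{lem:two} applies with $(\theta,w)=(V,U)$ and $\ell=-2\hR/s$. This proves the bound on $\CP(\mu_s)$.

\step{Step 3: The Size of $\Lambda$}
The deterministic bound follows from Cauchy--Schwarz. For random signs, use Jensen's inequality to move the Gaussian expectation in the definition of $\Lambda$ outside the square and the supremum. Then apply \eqref{eq:vc} with $r=1$ and $u_j=\mathbf g_j$.
\end{proof}

\begin{thebibliography}{NLT$^+$25}

\bibitem[BBCG08]{BBCG} D. Bakry, F. Barthe, P. Cattiaux and A. Guillin, \emph{A simple proof of the Poincar\'e inequality for a large class of probability measures including the log-concave case}, Electron. Commun. Probab. 13 (2008).

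\bibitem[BGL14]{BGL} D. Bakry, I. Gentil and M. Ledoux, \emph{Analysis and Geometry of Markov Diffusion Operators}, Springer, 2014.

\bibitem[BLM13]{BLM} S. Boucheron, G. Lugosi and P. Massart, \emph{Concentration Inequalities}, Oxford University Press, 2013.

\bibitem[CNZ24]{CNZ} S. Chewi, A. Nitanda and M. S. Zhang, \emph{Uniform-in-$N$ log-Sobolev inequality for the mean-field Langevin dynamics with convex energy}, arXiv:2409.10440.

\bibitem[CRW22]{CRW} F. Chen, Z. Ren and S. Wang, \emph{Uniform-in-time propagation of chaos for mean field Langevin dynamics}, arXiv:2212.03050.

\bibitem[Gri09]{Gri} A. Grigor'yan, \emph{Heat Kernel and Analysis on Manifolds}, AMS/International Press, 2009.

\bibitem[HL26]{HL} M. Herty and H. Liu, \emph{A mean-field theory of transformers: well-posedness of the coupled data--parameter dynamics and global convergence of training}, arXiv:2608.25055.

\bibitem[KJM25]{KJM} D. Kumar, S. Jha and A. Mukherjee, \emph{Langevin Monte-Carlo provably learns depth two neural nets at any size and data}, arXiv:2503.10428.

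\bibitem[KLR22]{KLR} F. Koehler, H. Lee and A. Risteski, \emph{Sampling approximately low-rank Ising models: MCMC meets variational methods}, COLT 2022.

\bibitem[Mon26]{Mon} P. Monmarch\'e, \emph{Equivalence between $N$-particle log-Sobolev inequalities and non-linear {\L}ojasiewicz inequalities for a class of mean field systems}, arXiv:2609.06574.

\bibitem[Nit24]{Nit} A. Nitanda, \emph{Improved particle approximation error for mean field neural networks}, arXiv:2405.15767.

\bibitem[NLT$^+$25]{NLTSS} A. Nitanda et al., \emph{Propagation of chaos for mean-field Langevin dynamics and its application to model ensemble}, ICML 2025.

\bibitem[PPP26]{PPP} R. Petit, C. Poon and G. Peyr\'e, \emph{On the global convergence of gradient flow for wide shallow models beyond homogeneous nonlinearities}, arXiv:2605.10775.

\bibitem[SKF$^+$26]{SKFMS} Z. Sun, D. Kumar, A. F. Frangi, A. Mukherjee and M. Sun, \emph{Convergent stochastic training of multi-headed attention and understanding LoRA}, arXiv:2605.07959.

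\bibitem[SSJ23]{SSJ} B. Shi, W. Su and M. I. Jordan, \emph{On learning rates and Schr\"odinger operators}, J. Mach. Learn. Res. 24 (2023).

\bibitem[TGH$^+$26]{TGHSS} M. Tsipory, O. Gaash, I. Harel, N. Srebro and D. Soudry, \emph{Global convergence in deep networks via the second law of thermodynamics}, arXiv:2610.24775.

\bibitem[Ver18]{Ver} R. Vershynin, \emph{High-Dimensional Probability}, Cambridge University Press, 2018.

\bibitem[VW96]{VW} A. van der Vaart and J. Wellner, \emph{Weak Convergence and Empirical Processes}, Springer, 1996.

\bibitem[Wan24]{Wang} S. Wang, \emph{Uniform log-Sobolev inequalities for mean field particles with flat-convex energy}, arXiv:2408.03283.

\end{thebibliography}
\end{document}
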